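\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\CL}{C^{1,1}_{L,\Delta}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{ON THE ORACLE COMPLEXITY OF CONVEX FUNCTIONS WITH A BOUNDED SUM OF SUBGRADIENT JUMPS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The cost of minimizing a convex function in high dimension depends on how its gradient can vary. Suppose that the starting point is within distance $R$ of a minimizer and that accuracy $\eps$ in the function value is required. For functions with an $L$-Lipschitz gradient, the optimal number of oracle calls is of order $\sqrt{LR^2/\eps}$. For $M$-Lipschitz functions it is of order $M^2R^2/\eps^2$ \cite{NY}. Throughout the paper the norm is Euclidean.

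F.\,S.~Stonyakin \cite{S18,S21} introduced a class $\CL$ of functions with a limited amount of nonsmoothness. Along every segment, the gradient of such a function is $L$-Lipschitz apart from isolated jumps, and the sizes of the jumps add up to at most $\Delta$ (Definition~\ref{def}). These functions satisfy
\begin{equation}\label{model}
f(y)\leqslant f(x)+\ip{g,y-x}+\frac L2\|y-x\|^2+\Delta\|y-x\|,\qquad g\in\partial f(x).
\end{equation}
In \cite[Section~3]{S21} an inequality of this form is used to show that an adaptive gradient method needs $O(\eps^{-2}\log\eps^{-1})$ subgradients. The accelerated method of \cite[Section~3]{S19} (see also \cite{Lan}) needs
\begin{equation}\label{known}
O\Big(1+\sqrt{\frac{LR^2}{\eps}}+\frac{\Delta^2R^2}{\eps^2}\Big),
\end{equation}
which is the best upper bound for $\CL$ known to us. In both papers optimality is judged against the lower bound of \cite{NY}. On the other hand, an experiment in \cite{S21} with a function from $\CL$ shows a rate close to $O(\eps^{-1})$.

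It is therefore natural to ask what the complexity of the class $\CL$ itself is. Inequality \eqref{model} holds for every convex $(\Delta/2)$-Lipschitz function, so \eqref{known} cannot be improved by using \eqref{model} alone. But a bound on the \emph{sum} of the jumps is a much stronger requirement. The standard function that resists $N$ oracle calls has about $N$ jumps of full size on a single line. Once their sum is normalized, it accounts for only $(\Delta R/\eps)^{2/3}$ calls (Example~\ref{ex}). Thus the classical construction does not exclude a method with a guaranteed rate $O(\eps^{-1})$, or even $O(\eps^{-2/3})$.

Other refinements of the Lipschitz condition have been studied recently. J.~Diakonikolas and C.~Guzm\'an \cite{DG24} bound the difference of subgradients at nearby points, and use the mean width of the subgradient set to estimate parallel complexity. Their classes contain all Lipschitz functions, so the difficulty above does not arise. For piecewise smooth functions, fast rates are known in terms of the number of pieces (see \cite{LZ} and the references there). In $\CL$ this number is not restricted.

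Let $\mathcal N(\eps)$ be the least number of oracle calls with which, in every dimension, a deterministic method finds a point $\hat x$ with $f(\hat x)-f^*\leqslant\eps$ for every $f\in\CL$ that has a minimizer $x_*$ with $\|x_*-x^0\|\leqslant R$. The oracle returns the function value and some subgradient. Let $\mathcal N_{\rm rand}(\eps)$ be the same quantity for randomized methods with success probability $2/3$. We prove that, for fixed $L,\Delta,R>0$ and all sufficiently small $\eps$,
\begin{equation}\label{main}
c\,\frac{q^2}{\ln^4q}\leqslant\mathcal N_{\rm rand}(\eps)\leqslant\mathcal N(\eps)\leqslant C\,\frac{q^2}{\ln q},\qquad q:=\frac{\Delta R}{\eps},
\end{equation}
where $c$ and $C$ are positive absolute constants. So the order $\eps^{-2}$ is not optimal on this class, although the exponent $2$ cannot be lowered.

The results are arranged as follows.

--- In Section~2 we construct a replacement for the standard hard function. Its jumps add up to $O(\ln^2N)$ on every line, instead of a quantity of order $N$ (Theorem~\ref{thjump}).

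--- In Section~3 we show that the new function still resists $N-1$ oracle calls. This gives the lower bound in \eqref{main}, however small $L>0$ is (Theorem~\ref{thlow}).

--- In Section~4 we show that the sum of jumps controls the local Gaussian width of the set of subgradients, without a factor depending on the dimension. A method with space dilation then gives the upper bound in \eqref{main} (Theorem~\ref{thup}).

\section{The class $\CL$ and a function with a small sum of jumps on every line}

We recall the class from \cite{S18} and \cite[Definition~3.1]{S21}, for functions on the whole space.

\begin{definition}\label{def}
A convex function $f:\R^n\to\R$ belongs to $\CL$ if the following holds for every segment $[x,y]$:

{\rm(i)} $f$ is differentiable at all but finitely many points of $[x,y]$;

{\rm(ii)} the sum of $\diam\partial f(z)$ over these exceptional points $z$ is at most $\Delta$;

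{\rm(iii)} if the open segment $(x,y)$ contains no exceptional point, then $\dist(\partial f(x),\partial f(y))\leqslant L\|x-y\|$.
\end{definition}

Our $\Delta$ is a uniform upper bound for the quantity $\hat\Delta$ of \cite{S21}. The original definition also allows a sequence of exceptional points converging to $y$. On $\R^n$ this makes no difference, since the segment can be extended beyond $y$.

By (iii), the gradient is $L$-Lipschitz between consecutive exceptional points, and its one-sided limits at these points are subgradients. Hence
\begin{equation}\label{diff}
\|g_x-g_y\|\leqslant\Delta+L\|x-y\|\qquad\text{for all }g_x\in\partial f(x),\ g_y\in\partial f(y).
\end{equation}
Integration along a segment gives \eqref{model}.

\begin{example}\label{ex}
The classical lower bound uses the function $M\max_{k\leqslant N}(x_k-k\delta)$ with a small $\delta$. It forces an error of order $MR/\sqrt N$ on a ball of radius $R$. On the line $x_k(t)=2kt-k^2+k\delta$ the maximum is attained by the index nearest to $t$, so there are $N-1$ jumps of size $\sqrt2M$. Condition (ii) then requires $M=O(\Delta/N)$, and the error becomes $O(\Delta RN^{-3/2})$. Condition (i) fails altogether, because the set of nondifferentiability contains segments.
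\end{example}

We shall replace each affine function of Example~\ref{ex} by a fan of affine functions with slightly different slopes, and replace the maximum by a weighted average of the largest values.

Fix an integer $N\geqslant4$, a number $0<\eta\leqslant1/(5N^{3/2})$ and orthonormal vectors $v_1,\dots,v_N\in\R^n$. Put $p=\lceil\log_2(8N^2)\rceil$. Let $I$ be the set of triples $i=(k,s,j)$ of integers with $1\leqslant k\leqslant N$, $s=\pm1$ and $|j|\leqslant p$. Define
\begin{equation}\label{planes}
a_i(x)=\Big(1+\frac j{2p}\Big)s\ip{v_k,x}-c_i,\qquad
c_i=\begin{cases}k,&s=1,\\ 8N,&s=-1,\end{cases}\qquad
w_i=\frac{2^{p-|j|}}N,
\end{equation}
and $a_0(x)=\eta\sqrt{1+\|x\|^2}-2N$. For $S\subset I$ write $w(S)=\sum_{i\in S}w_i$ and set
\begin{equation}\label{F}
F_S(x)=\frac{a_0(x)+\sum_{i\in S}w_ia_i(x)}{1+w(S)},\qquad F(x)=\max_{S\subset I}F_S(x).
\end{equation}
Each $F_S$ is strictly convex, has an $\eta$-Lipschitz gradient and satisfies $\|\nabla F_S\|\leqslant3/2$. In particular, $F$ is strictly convex. Taking $S=\varnothing$ gives $F\geqslant a_0\geqslant-2N$.

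The inequality $F_S(x)\leqslant u$ is equivalent to $\sum_{i\in S}w_i(a_i(x)-u)\leqslant u-a_0(x)$. Maximizing the left side over $S$, we see that $F(x)$ is the unique root $u$ of
\begin{equation}\label{root}
u-a_0(x)=\sum_{i\in I}w_i\big(a_i(x)-u\big)_+ .
\end{equation}
(Equations of this kind define expectiles in statistics \cite{NP}.) Put
\[
A(x)=\{i\in I:a_i(x)\geqslant F(x)\},\quad Z(x)=\{i\in I:a_i(x)=F(x)\},\quad W(x)=1+w(A(x)).
\]
We call the indices in $A(x)$ \emph{active} and those in $Z(x)$ \emph{tight}. By \eqref{root},
\begin{equation}\label{sets}
F_S(x)=F(x)\quad\Longleftrightarrow\quad A(x)\setminus Z(x)\subset S\subset A(x).
\end{equation}

\begin{theorem}\label{thjump}
There is an absolute constant $C_0\geqslant1$ such that $F\in\CL$ with $L=\eta$ and $\Delta=C_0\ln^2N$.
\end{theorem}

\begin{proof}
1. \emph{Conditions {\rm(i)} and {\rm(iii)}.} Since $F-a_i$ is strictly convex, each index is tight at no more than two points of any line. Near a point where no index is tight, $F$ coincides with a single function $F_S$. This proves (i). If $F$ is differentiable at all points of an open segment, then $\nabla F$ is continuous along it and is $\eta$-Lipschitz on each of finitely many pieces. It is therefore $\eta$-Lipschitz on the whole open segment. Its limits at the endpoints are subgradients, which proves (iii).

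2. \emph{Reduction of {\rm(ii)} to a weighted count.} The set $\partial F(x)$ is the convex hull of the vectors $\nabla F_S(x)$ with $S$ as in \eqref{sets}. For such $S$, omitting the argument $x$, we have
\[
\nabla F_A-\nabla F_S=\frac1W\sum_{i\in A\setminus S}w_i(\nabla a_i-\nabla F_S).
\]
The norm of this vector is at most $3w(Z)/W$. Consequently,
\begin{equation}\label{diam}
\diam\partial F(x)\leqslant6\,\frac{w(Z(x))}{W(x)}.
\end{equation}
Note also that $1\leqslant W\leqslant1+6\cdot2^p<2^{p+3}$.

Fix a line $x(t)=x+tb$, $b\ne0$. Write $\varphi(t)=F(x(t))$, $\alpha_i(t)=a_i(x(t))$ and $b_k=\ip{v_k,b}$, and regard $A$, $Z$, $W$ as functions of $t$. For $i\in I$ the slope $\alpha_i'=(1+j/(2p))sb_k$ is a constant. The indices with $|j|=p$ have total weight $4$, so they contribute at most $8$ to $\sum_tw(Z(t))/W(t)$. The other indices will be called \emph{inner}.

A \emph{crossing} is a pair $(i,t)$ with $i$ inner and $i\in Z(t)$. Its \emph{cost} is $w_i/W(t)$. By \eqref{diam}, it suffices to show that the total cost of all crossings is $O(p^2)$. The crossings at any one time cost at most $1$ in total.

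Two indices are \emph{neighbours} if they have the same $k$ and $s$ and their values of $j$ differ by $1$. The weights of neighbours differ by a factor of $2$. For an inner index $i$, the function $a_i$ is the mean of the functions of its two neighbours. Hence an active inner index always has an active neighbour.

We also need a formula for the jumps of $\varphi'$. Substitute $x=x(t)$ and $u=\varphi(t)$ in \eqref{root}. For $i\in Z(t)$, the right and left derivatives of $(\alpha_i-\varphi)_+$ at $t$ are $(\alpha_i'-\varphi_+'(t))_+$ and $-(\varphi_-'(t)-\alpha_i')_+$. Subtracting the left derivative of \eqref{root} from the right one gives
\begin{equation}\label{slope}
\sum_{i\in Z(t)}w_i\dist\big(\alpha_i',\partial\varphi(t)\big)=\big(1+w(A(t)\setminus Z(t))\big)\big(\varphi_+'(t)-\varphi_-'(t)\big).
\end{equation}

3. \emph{Anchored crossings.} Let $J$ be an interval. A crossing $(i,t)$ with $t\in J$ is \emph{anchored in $J$} if $i$ or one of its neighbours is active on all of $J\cap(-\infty,t]$, or on all of $J\cap[t,\infty)$. We claim that for every $\omega>0$
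\begin{equation}\label{anchor}
\text{the crossings anchored in $J$ with $\omega\leqslant W(t)<2\omega$ cost at most $40$ in total.}
\end{equation}
Indeed, let $t_1$ and $t_2$ be the first and last times of these crossings. Every index involved belongs to $A(t_1)\cup A(t_2)$ or has a neighbour in this set. The set has weight less than $4\omega$, and an index together with its neighbours weighs at most five times as much as the index. So the indices involved have total weight at most $20\omega$. Each of them occurs in at most two crossings, and \eqref{anchor} follows.

Summing over $\omega=1,2,\dots,2^{p+2}$, we find that all crossings anchored in $J$ cost at most $40(p+3)$.

4. \emph{Partition of the line; large slopes.} For $-\infty\leqslant\beta<\beta'\leqslant\infty$, let $J(\beta,\beta')$ be the interval $\{t:\partial\varphi(t)\subset(\beta,\beta')\}$. By strict convexity, a given number belongs to $\partial\varphi(t)$ for at most one $t$.

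Suppose first that all $b_k$ vanish. Then every $\alpha_i-\varphi$ is monotone on $J(-\infty,0)$ and on $J(0,\infty)$, so every crossing in these intervals is anchored by its own index. The total cost is at most $80(p+3)+1$.

Otherwise rescale $t$ so that $\max_k|b_k|=1$. Put
\[
\theta=\frac1{100p},\qquad\beta_l=\frac{(1+\theta)^l}{500Np}\quad(l=0,1,\dots,l_*),
\]
where $l_*$ is the first index with $\beta_{l_*}\geqslant2$. Then $l_*=O(p\ln(Np))=O(p^2)$. There are at most $2l_*+2$ times at which $\partial\varphi(t)$ contains one of the numbers $\pm\beta_l$, and they cost at most $2l_*+2$. Every other time lies in an interval $J(\beta,\beta')$, where $\beta$ and $\beta'$ are consecutive elements of $\{\pm\beta_l\}\cup\{\pm\infty\}$.

Since $|\alpha_i'|\leqslant3/2$, all functions $\alpha_i-\varphi$ are monotone on $J(\beta_{l_*},\infty)$ and on $J(-\infty,-\beta_{l_*})$. As above, these two intervals cost $O(p)$.

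5. \emph{Intermediate slopes.} We show that a nonempty interval $J=J(\beta,(1+\theta)\beta)$ with $\beta>0$ costs at most $160$. Negative slopes are treated by reversing $t$.

Call $i\in I$ \emph{tangential} if $|\alpha_i'-\beta|<\beta/(8p)$, and \emph{transversal} otherwise. For a transversal index,
\begin{equation}\label{trans}
\dist\big(\alpha_i',[\beta,(1+\theta)\beta]\big)\geqslant\frac\beta{10p},
\end{equation}
so $\alpha_i-\varphi$ is monotone on $J$. The slope of a neighbour of a tangential index $i$ differs from $\alpha_i'$ by
\[
\frac{|b_k|}{2p}\geqslant\frac{|\alpha_i'|}{3p}>\frac\beta{4p}.
\]
Hence the neighbours of a tangential index are transversal. It follows that every crossing in $J$ is anchored, either by its own index or by an active transversal neighbour.

It remains to see that $W$ changes by at most a constant factor on $J$. Let $U(t)$ be the total weight of the active transversal indices. Every active inner tangential index has an active transversal neighbour, so these indices weigh at most $4U(t)$. Allowing weight $4$ for the indices with $|j|=p$, we get
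\[
1+U(t)\leqslant W(t)\leqslant5\,(1+U(t)).
\]
Let $W^*=W(t^*)$ be the largest value of $W$ on $J$, and let $D$ be the total weight of the transversal indices that are tight somewhere in $J$. The jumps of $\varphi'$ in $J$ add up to at most $\theta\beta$. By \eqref{slope} and \eqref{trans}, $D\beta/(10p)\leqslant W^*\theta\beta$, that is, $D\leqslant W^*/10$. An index that is never tight in $J$ is active either everywhere or nowhere in $J$. Therefore, for $t\in J$,
\[
W(t)\geqslant1+U(t^*)-D\geqslant\frac{W^*}5-\frac{W^*}{10}=\frac{W^*}{10}.
\]
Four applications of \eqref{anchor} now bound the cost of $J$ by $160$. All intermediate intervals together cost at most $320\,l_*$.

6. \emph{Small slopes.} Let $J=J(-\beta_0,\beta_0)$ and $\Phi=\varphi+8N>0$. Apply \eqref{F} with $S=\{(k,s,0)\}$, where $s\ip{v_k,x(t)}\geqslant0$. The weight of this index is at least $1$, so $\Phi(t)\geqslant\frac12|\ip{v_k,x(t)}|$. Choosing $k$ with $|b_k|=1$ gives $|t-t'|\leqslant2(\Phi(t)+\Phi(t'))$. For $t,t'\in J$ we obtain $|\Phi(t')-\Phi(t)|\leqslant2\beta_0(\Phi(t)+\Phi(t'))$, and hence
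\begin{equation}\label{flat}
|\varphi(t')-\varphi(t)|\leqslant5\beta_0\Phi(t)=\frac{\Phi(t)}{100Np}.
\end{equation}

Consider a crossing $(i,t)$ in $J$, $i=(k,s,j)$, with $|\varphi(t)+c_i|\geqslant1/4$. Then
\[
\Phi(t)\leqslant|\varphi(t)+c_i|+8N\leqslant33N|\varphi(t)+c_i|.
\]
Since $i$ is tight, $|\varphi(t)+c_i|\leqslant\frac32|\ip{v_k,x(t)}|$. For one of the neighbours $i'$ of $i$ we therefore have
\[
\alpha_{i'}(t)=\varphi(t)+\frac{|\ip{v_k,x(t)}|}{2p}\geqslant\varphi(t)+\frac{\Phi(t)}{99Np}\geqslant\sup_J\varphi .
\]
The affine function $\alpha_{i'}$ is at least $\alpha_{i'}(t)$ on one of the two half-lines starting at $t$. So the crossing is anchored, and all such crossings cost $O(p)$.

For any remaining crossing in $J$ we have $|\varphi(t)+c_i|<1/4$. Since $\varphi\geqslant-2N$, this forces $s=1$, $c_i=k$ and $\Phi(t)<8N$. By \eqref{flat}, all values of $\varphi$ on $J$ are then within $1/2$ of $\varphi(t)$. Hence all remaining crossings have the same $k$. There are at most $4p$ of them, and each costs at most $1$.

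Adding the bounds of parts 4--6 gives a total cost $O(p^2)=O(\ln^2N)$.
\end{proof}

\section{On the impossibility of lowering the exponent in the estimate $O(\eps^{-2})$}

We now check that $F$ reveals the vectors $v_k$ only one at a time. This part of the argument follows a known scheme: staggered offsets as in \cite{Nem94}, a random rotation as in \cite{WS}, and a radial term that takes care of distant queries as in \cite{DG20}.

Let $F^{(l)}$ be defined by \eqref{F} using only the indices with $k\leqslant l$, with the same $N$, $p$ and $\eta$. It does not depend on $v_{l+1},\dots,v_N$. Put $\tau=\eta/(32N)$.

\begin{lemma}\label{hide}
{\rm(a)} The minimum of $F$ is at most $-2N+1$ and is attained at a point of norm at most $4N^{3/2}$.

{\rm(b)} Let $1\leqslant l\leqslant N$, and suppose that $|\ip{v_k,x}|\leqslant\tau\|x\|$ for all $k\geqslant l$. Then $F=F^{(l)}$ in a neighbourhood of $x$, and $F(x)\geqslant-N-1$.
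\end{lemma}

\begin{proof}
(a) At $\bar x=-4N\sum_kv_k$ we have $a_i(\bar x)\leqslant-2N$ for all $i\in I$. So $F(\bar x)=a_0(\bar x)\leqslant-2N+1$. If $\|x\|>\|\bar x\|=4N^{3/2}$, then $F(x)\geqslant a_0(x)>F(\bar x)$.

(b) Suppose that $\tau\|x\|\leqslant1/8$. The index $(l,1,0)$ has weight at least $8N$. Taking it as the only element of $S$ gives
\[
F^{(l)}(x)\geqslant-l-\frac18-\frac{2N}{1+8N}>-l-\frac38 .
\]
For indices with $k>l$ we have $a_i(x)\leqslant3/16-(l+1)$, which is smaller.

Suppose instead that $\tau\|x\|>1/8$. Then $\eta\|x\|>4N$, so $F^{(l)}(x)\geqslant a_0(x)\geqslant\eta\|x\|/2>0$. For indices with $k>l$ we have $a_i(x)\leqslant\frac32\tau\|x\|$, which is again smaller.

In both cases $F^{(l)}(x)\geqslant-N-1$, and $a_i<F^{(l)}$ near $x$ for all indices with $k>l$. Hence $F^{(l)}$ solves the full equation \eqref{root} near $x$.
\end{proof}

\begin{theorem}\label{thlow}
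There are absolute constants $c>0$ and $q_0$ such that, for all $L,\Delta,R,\eps>0$ with $q=\Delta R/\eps\geqslant q_0$,
\begin{equation}\label{low}
\mathcal N_{\rm rand}(\eps)\geqslant c\,\frac{q^2}{\ln^4q}.
\end{equation}
\end{theorem}

\begin{proof}
1. Take $n\geqslant N+2N^2/\tau^2$, and choose the orthonormal system $v_1,\dots,v_N$ uniformly at random. Let the oracle return the value and the subgradient of least norm. Consider a method with queries $y_1,\dots,y_{N-1}$ and output $y_N$. As usual, each $y_l$ is a measurable function of the random seed and the previous answers, defined for all possible answers.

In an auxiliary run, answer the $l$-th query using $F^{(l)}$. Then $y_l$ depends only on the seed and on $v_1,\dots,v_{l-1}$. Given these, each $v_k$ with $k\geqslant l$ is uniformly distributed on the unit sphere of a subspace of dimension $n-l+1$. By Chebyshev's inequality,
\[
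\mathbb P\big(|\ip{v_k,y_l}|>\tau\|y_l\|\big)\leqslant\frac1{\tau^2(n-N)}\leqslant\frac1{2N^2}.
\]
With probability at least $1/2$, none of these events occurs for $1\leqslant l\leqslant k\leqslant N$. In that case Lemma~\ref{hide} shows, by induction on $l$, that the auxiliary run coincides with the run on $F$. It also gives
\[
F(y_N)-\min F\geqslant N-2\geqslant N/2 .
\]
Hence there is a fixed system $v_1,\dots,v_N$ for which this error occurs with probability at least $1/2$ over the seed.

2. Put $D_N=C_0\ln^2N$, $R_N=4N^{3/2}$ and
\[
f(x)=\frac{\Delta R}{D_NR_N}\,F\Big(\frac{R_N}R(x-x^0)\Big).
\]
Choose $\eta$ so small that also $\eta\Delta R_N/(D_NR)\leqslant L$. By Theorem~\ref{thjump} and Lemma~\ref{hide}(a), $f$ belongs to $\CL$ and has a minimizer within distance $R$ of $x^0$. By part 1, every method with at most $N-1$ calls has, on some such $f$ and with probability at least $1/2$, an error of at least
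\[
\frac{\Delta R}{8C_0\sqrt N\ln^2N}.
\]
Take $N=\lfloor q^2/(64C_0\ln^2q)^2\rfloor$. For large $q$ we have $4\leqslant N\leqslant q^2$, and the error is at least $2\eps$. Therefore $\mathcal N_{\rm rand}(\eps)\geqslant N$.
\end{proof}

\begin{remark}
Lemma~\ref{hide}(b) gives equality of functions in a neighbourhood of the query. So \eqref{low} remains true if the oracle returns the whole subdifferential, or any other information determined by the germ of $f$ at the query point.
\end{remark}

\section{A method with space dilation and an estimate of order $o(\eps^{-2})$}

To improve on \eqref{known} we need a consequence of Definition~\ref{def} that does not follow from \eqref{model}. The one we use comes from the fact that a jump of the gradient contributes a matrix of rank one to the second derivative. For the support function of a polytope, the underlying idea is the classical expression of mean width through edge lengths and external angles \cite{Sch}.

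We use the following standard facts (see \cite[Section~6.3]{EG} and \cite[Sections~3.9 and 3.11]{AFP}). The gradient $G$ of a convex function on $\R^d$ has locally bounded variation. Its distributional derivative is the sum of an absolutely continuous part $D^aG$, a Cantor part $D^cG$ and a jump part
\[
D^jG=(G^+-G^-)\otimes\nu\;\mathcal H^{d-1}|_\Sigma ,
\]
where $\Sigma$ is the jump set, $\nu$ is its unit normal and $G^\pm$ are the one-sided traces. These parts can be computed along lines. Namely, for a unit vector $u$ and $\bullet\in\{a,c,j\}$, the variation measure $|(D^\bullet G)u|$ is the integral over $x'\in u^\perp$ of the variation measures of the corresponding parts of the derivative of $t\mapsto G(x'+tu)$.

\begin{lemma}\label{gauss}
Let $f\in\CL$, let $z\in\R^n$, and let $\xi$ be a standard Gaussian vector in a $d$-dimensional subspace $E\subset\R^n$. Then for every $\sigma>0$
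\[
\E f(z+\sigma\xi)-f(z)\leqslant\Delta\sigma+2Ld\sigma^2 .
\]
\end{lemma}

Inequality \eqref{model} alone would give $\Delta\sigma\sqrt d$ in place of $\Delta\sigma$.

\begin{proof}
Put $h(x)=f(z+x)$ for $x\in E$, and let $G=\nabla h$. On every line in $E$, outside a locally finite set, $G$ is the projection of $\nabla f$ onto $E$. So on this line it is piecewise $L$-Lipschitz, and its jumps add up to at most $\Delta$. By the facts above, $D^cG=0$ and $|(D^aG)u|\leqslant L\,dx$ for every unit vector $u$. With $\mu=\|G^+-G^-\|\,\mathcal H^{d-1}|_\Sigma$ we obtain
\begin{equation}\label{div}
0\leqslant\dv G\leqslant Ld\,dx+\mu .
\end{equation}
Moreover, $|(D^jG)u|=|\ip{\nu,u}|\,\mu$. Hence, for every continuous $\psi\geqslant0$,
\begin{equation}\label{slice}
\int\psi\,|\ip{\nu,u}|\,d\mu\leqslant\Delta\int_{u^\perp}\sup_{t}\psi(x'+tu)\,dx'.
\end{equation}

Let $\gamma_s$ be the density of $s\xi$. For $y\in E\setminus\{0\}$ apply \eqref{slice} with $u=y/\|y\|$ and $\psi(x)=\|y\|\int_{-1}^1\gamma_\sigma(x-ty)\,dt$. On each line parallel to $u$, the function $\psi$ is at most the integral of $\gamma_\sigma$ over that line. Therefore
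\begin{equation}\label{seg}
\int_{-1}^1\!\int\gamma_\sigma(x-ty)\,|\ip{\nu(x),y}|\,d\mu(x)\,dt\leqslant\Delta .
\end{equation}
We multiply \eqref{seg} by $\gamma_\sigma(y)$ and integrate in $y$. With $s_t=\sigma\sqrt{1+t^2}$ we have
\[
\gamma_\sigma(x-ty)\,\gamma_\sigma(y)=\gamma_{s_t}(x)\,\gamma_{\sigma^2/s_t}\Big(y-\frac{tx}{1+t^2}\Big).
\]
The expected absolute value of a real Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation, whatever its mean. Since $\sigma^2/s_t=s_t/(1+t^2)$, it follows that
\[
\sqrt{\frac2\pi}\int_{-1}^1\Big(s_t\int\gamma_{s_t}\,d\mu\Big)\frac{dt}{1+t^2}\leqslant\Delta .
\]
As $\sqrt{2/\pi}\cdot\pi/2>1$, there is $s\in[\sigma,\sqrt2\sigma]$ with $s\int\gamma_s\,d\mu\leqslant\Delta$. By convexity, integration by parts and \eqref{div},
\[
\E h(s\xi)-h(0)\leqslant\E\ip{G(s\xi),s\xi}=s^2\int\gamma_s\,d(\dv G)\leqslant Lds^2+\Delta s .
\]
The integration by parts is justified by a cutoff, since $G$ grows at most linearly and $\dv G\geqslant0$. Finally, convexity gives $\E h(\sigma\xi)-h(0)\leqslant(\sigma/s)\big(\E h(s\xi)-h(0)\big)$, and the lemma follows.
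\end{proof}

Below, $B(z,r)$ is the closed ball with centre $z$ and radius $r$.

\begin{lemma}\label{pack}
Let $f\in\CL$, let $m\geqslant2$ be an integer, and let $r>0$ satisfy $Lmr\leqslant\Delta$. Among any $m$ subgradients of $f$ taken at points of $B(z,2r)$, some two are at distance at most
\[
\rho:=\frac{C_1\Delta}{\sqrt{\ln m}},
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $g_i\in\partial f(x_i)$ with $x_i\in B(z,2r)$, $i=1,\dots,m$. By convexity and \eqref{model},
\[
f(z+x)\geqslant f(x_i)+\ip{g_i,z-x_i}+\ip{g_i,x}\geqslant f(z)+\ip{g_i,x}-3\Delta r .
\]
Apply Lemma~\ref{gauss} to the span of the $g_i$ with $\sigma=r$. It gives $\E\max_i\ip{g_i,\xi}\leqslant6\Delta$. Sudakov's inequality \cite[Theorem~3.18]{LT} states that this expectation is at least a positive absolute constant times $\sqrt{\ln m}\,\min_{i\ne j}\|g_i-g_j\|$.
\end{proof}

Thus the subgradients on a small ball fall into fewer than $m$ clusters of radius $\rho$. Dilating the space along the observed subgradients makes the centres of the clusters short, after which the method behaves as if the Lipschitz constant were $\rho$. Space dilation is due to N.\,Z.~Shor \cite{Shor}. The inner loop below is a variant of the subgradient ellipsoid scheme of A.~Rodomanov and Yu.~Nesterov \cite{RN}, with deep cuts. We analyse it through clusters instead of the dimension.

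\begin{algorithm}[ht]
\caption{Method with local space dilation for functions from $\CL$.}
\begin{algorithmic}[1]\small
\REQUIRE starting point $x^0$; parameters $\eps$, $\Delta$, $R$; radius $r$.
\STATE $z:=x^0$.
\FOR{stage $=1,\dots,\lfloor R^2/r^2\rfloor+1$}
\STATE $x:=z$, $H:=\mathrm{Id}$, $P:=\R^n$.
\LOOP
\STATE Query $f(x)$ and $g\in\partial f(x)$.
\STATE Put $e:=\eps$ if $\|g\|\leqslant2\Delta$, and $e:=2r\|g\|$ otherwise.
\STATE $P:=P\cap\{y:\ip{g,x-y}\geqslant e\}$. If $P\cap B(z,r)=\varnothing$, leave the inner loop.
\STATE $\ell:=\ip{g,H^{-1}g}^{1/2}$, \ $x:=x-\dfrac\eps{\ell^2}H^{-1}g$, \ $H:=H+\dfrac\eps{r\ell^3}\,gg^{T}$.
\ENDLOOP
\STATE If $P=\varnothing$, stop. Otherwise replace $z$ by its projection onto $P$.
\ENDFOR
\ENSURE the query point $\hat x$ with the least value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thup}
Let $f\in\CL$ have a minimizer $x_*$ with $\|x_*-x^0\|\leqslant R$. Suppose that
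\[
\kappa:=\min\Big\{\frac{\Delta R}\eps,\ \frac{\Delta^2}{L\eps}\Big\}\geqslant512,
\]
and put $m=\lfloor\kappa^{1/3}\rfloor$, $r=m^2\eps/\Delta$. Then the output of Algorithm~$1$ satisfies $f(\hat x)-f^*\leqslant\eps$, and the number of oracle calls is at most
\begin{equation}\label{up}
C\,\frac{\Delta^2R^2}{\eps^2\ln\kappa},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The choice of parameters gives $m\geqslant8$, $Lmr\leqslant\Delta$ and $r\leqslant R$. We write $\|x\|_H^2=\ip{x,Hx}$.

1. \emph{An invariant of one stage.} Suppose that the first $T$ queries of a stage do not end it. Denote the corresponding values of the variables by $x_t,g_t,H_t,\ell_t$, so that $x_1=z$ and $H_1=\mathrm{Id}$. Choose a point $y\in B(z,r)$ that satisfies all $T$ cuts. Its existence shows, in particular, that $g_t\ne0$. We prove by induction that
\begin{equation}\label{pot}
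\|x_{t+1}-y\|_{H_{t+1}}^2\leqslant\|x_t-y\|_{H_t}^2-\frac{\eps^2}{\ell_t^2},\qquad t=1,\dots,T.
\end{equation}
If this holds for all earlier steps, then $\|x_t-y\|\leqslant\|x_t-y\|_{H_t}\leqslant r$. So $x_t\in B(z,2r)$, and $u_t:=\ip{g_t,x_t-y}\leqslant r\ell_t\leqslant r\|g_t\|$. Thus $y$ would violate a cut with $e=2r\|g_t\|$. Hence
\[
\|g_t\|\leqslant2\Delta,\qquad\eps\leqslant u_t\leqslant r\ell_t .
\]
Since $\ip{g_t,x_{t+1}-y}=u_t-\eps$, we have
\[
\|x_{t+1}-y\|_{H_{t+1}}^2-\|x_t-y\|_{H_t}^2=-\frac\eps{\ell_t^2}(2u_t-\eps)+\frac\eps{r\ell_t^3}(u_t-\eps)^2\leqslant-\frac{\eps u_t}{\ell_t^2}.
\]
This proves \eqref{pot}.

2. \emph{The length of one stage.} By \eqref{pot}, $\sum_{t\leqslant T}\eps^2/\ell_t^2\leqslant r^2$. So at most $16\rho^2r^2/\eps^2$ steps have $\ell_t\leqslant4\rho$.

To count the other steps, choose a maximal subset of $\{g_1,\dots,g_T\}$ with pairwise distances greater than $\rho$. By Lemma~\ref{pack} it has fewer than $m$ elements, and every $g_t$ is within $\rho$ of one of them. Fix such an element $\bar g$ and put $\Gamma_t=\|\bar g\|_{H_t^{-1}}$. This sequence is nonincreasing, and $\Gamma_1\leqslant2\Delta$.

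Suppose that $\|g_t-\bar g\|\leqslant\rho$ and $\ell_t>4\rho$. Since $H_t^{-1}\preceq\mathrm{Id}$, we have $\Gamma_t\leqslant\frac54\ell_t$ and $\ip{\bar g,H_t^{-1}g_t}\geqslant\frac34\ell_t^2$. The Sherman--Morrison formula and the inequality $\eps\leqslant r\ell_t$ give
\[
\Gamma_t^2-\Gamma_{t+1}^2=\frac{\eps/(r\ell_t^3)}{1+\eps/(r\ell_t)}\,\ip{\bar g,H_t^{-1}g_t}^2\geqslant\frac{9\eps\ell_t}{32r}.
\]
Dividing by $\Gamma_t+\Gamma_{t+1}\leqslant\frac52\ell_t$, we get $\Gamma_t-\Gamma_{t+1}\geqslant\eps/(9r)$. So there are at most $18\Delta r/\eps$ such steps for each $\bar g$. Including the last query, the number of calls in a stage is at most
\[
\frac{16\rho^2r^2}{\eps^2}+\frac{18m\Delta r}\eps+1=\frac{16C_1^2m^4}{\ln m}+18m^3+1=O\Big(\frac{m^4}{\ln m}\Big).
\]
There are at most $2R^2/r^2=2\Delta^2R^2/(m^4\eps^2)$ stages, and $\ln m\geqslant\frac14\ln\kappa$. This proves \eqref{up}.

3. \emph{Accuracy.} Suppose that $f(x)-f^*>\eps$ at every query point. We claim that $x_*$ satisfies every cut. By convexity, $\ip{g,x-x_*}\geqslant f(x)-f^*$, which settles the case $e=\eps$. If $\|g\|>2\Delta$, apply \eqref{model} with $y=x-8rg/\|g\|$. Since $8Lr\leqslant\Delta$, we obtain
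\[
f(x)-f^*\geqslant8r\Big(\|g\|-\frac32\Delta\Big)\geqslant2r\|g\|,
\]
as required. Thus $x_*\in P$ at the end of each stage, while $\dist(z,P)>r$. The projection therefore decreases $\|z-x_*\|^2$ by more than $r^2$. This cannot happen $\lfloor R^2/r^2\rfloor+1$ times.
\end{proof}

\begin{remark}
For fixed $L,\Delta,R$ we have $\ln\kappa/\ln q\to1$ as $\eps\to0$. So Theorems~\ref{thlow} and~\ref{thup} give \eqref{main}. They can also be combined with \eqref{known} and with the lower bound of \cite{NY} for smooth functions, which belong to $\CL$. For all values of the parameters with $q\geqslant q_0$ this gives, with absolute constants,
\[
c\Big(\sqrt{\frac{LR^2}\eps}+\frac{q^2}{\ln^4q}\Big)\leqslant\mathcal N(\eps)\leqslant C\Big(\sqrt{\frac{LR^2}\eps}+\frac{q^2}{\ln(2+\kappa)}\Big).
\]
\end{remark}

\begin{remark}
Theorem~\ref{thup} holds under a weaker assumption, which also covers polyhedral functions: on every line, some selection of subgradients is piecewise $L$-Lipschitz with total jump at most $\Delta$. Indeed, \eqref{diff} then holds at points of differentiability. It extends to all subgradients, because they are convex combinations of limits of gradients. In Lemma~\ref{gauss}, the projection of the selection agrees with $G$ almost everywhere on almost every line of a given direction, which is all that the proof needs.
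\end{remark}

\section*{Conclusion}

We have determined the oracle complexity of the class $\CL$ up to a logarithmic factor. By Theorem~\ref{thlow}, no method has a guaranteed rate $O(\eps^{-a})$ with $a<2$ on this class, even if it is randomized and the smooth part is arbitrarily small. In particular, the rate close to $O(\eps^{-1})$ observed in \cite{S21} cannot be explained by the bound on the sum of jumps alone.

By Theorem~\ref{thup}, the class is nevertheless strictly easier than the class of functions satisfying \eqref{model}. Passing from Definition~\ref{def} to that inexact model loses a factor of order at least $\ln\eps^{-1}$. The gain is asymptotic, and Algorithm~1 is mainly of theoretical interest. Unlike the adaptive gradient method of \cite{S21}, it stores a matrix and solves auxiliary quadratic programs.

The exact power of the logarithm in \eqref{main} remains open; our results place it between $1$ and $4$. It would also be interesting to know whether an estimate $o(\eps^{-2})$ holds when only the total variation of the gradient along lines is bounded. Lemma~\ref{gauss} fails in that setting, as the Euclidean norm shows.

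\end{document}
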